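# A Sharp Threshold for Boosting Confidence with Radon Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The Radon machine boosts the confidence of a learning algorithm by passing independent hypotheses through a tree of Radon points. In $\mathbb R^d$, with $r=d+2$, the tree works when each hypothesis fails with probability below about $2/r^2$. We ask whether a better wiring, free to reuse hypotheses and intermediate results, can tolerate a less reliable learner. We show that, in the worst case, no network of $\exp(r^{o(1)})$ Radon points improves even the constant $2$. On the other hand, $\exp(O(r^{2/3}\log r))$ Radon points suffice to gain any constant factor. The failure probability $1/(2r)$, at which the Radon machine was originally claimed to work, defeats the tree. The smallest network that tolerates it has size between $\exp(\Omega(r))$ and $\exp(O(r\log r))$. The lower bounds place no restriction on depth or fan-out.

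## 1 Introduction

This paper determines how unreliable a learning algorithm may be if its confidence is to be boosted efficiently by Radon points. We work in the setting of Kamp, Boley, Missura, and Gärtner [15]. Hypotheses are points of $\mathbb R^d$ and the regret $\mathcal Q$ is an unknown convex function. A hypothesis $f$ is *good* if $\mathcal Q(f)\le\varepsilon$ and *bad* otherwise. Independent runs of a base learner return hypotheses that are bad with probability at most $\delta$.

The *Radon machine* of [15] places these hypotheses at the leaves of a complete tree of arity $r=d+2$. Each inner node computes a Radon point of its children, which is good whenever at most one child is bad. One level thus turns the failure probability $\delta$ into at most $\binom r2\delta^2$, an improvement for $\delta\le 2/r^2$.

Geometry allows much more. Every distribution has a centre point, which lies in all closed convex sets of probability greater than $1-1/(d+1)$. Failure probabilities of order $1/r$ can therefore be tolerated in principle. A natural suspect for the lost factor of $r$ is the tree, which uses each hypothesis once and then discards it. This suggests the following question: *can the Radon machine be rewired to tolerate a less reliable base learner?*

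The main contribution of this paper is a negative answer that is sharp in the leading constant. To tolerate $\delta=(1+\gamma)\,2/r^2$, where $0<\gamma\le1$, a network must have size $\exp(r^{\Omega(\gamma)})$. The tree is therefore asymptotically optimal among all networks of polynomial or quasi-polynomial size. The same barrier applies to iterated Radon point algorithms for approximate centre points, whose guaranteed depth has remained of order $1/d^2$ for thirty years [3, 5, 11].

We define Radon networks in Section 2 and state the bounds on their size in Section 3. Section 4 evaluates the tree exactly and corrects its published guarantee. Sections 5 and 6 discuss the scope of the results and earlier work. The lower bounds are proved in Section 7, and the remaining statements in Appendix A.

## 2 From Radon Machines to Radon Networks

A *Radon point* of a list of $r$ points in $\mathbb R^d$, repetitions allowed, is any point common to the convex hulls of two disjoint sublists. One always exists [19].

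**Definition 1.** A *Radon network* is a finite directed acyclic graph with $n$ *inputs* and a designated output node $\mathsf{out}$. Every node $g$ other than an input is a *gate* and has a list $g_1,\dots,g_r$ of *children*, not necessarily distinct. The *size* is the number of nodes. An *execution* assigns a hypothesis to each input and, to each gate, some Radon point of the hypotheses at its children.

Let $\Delta(\delta)$ be the worst-case probability of a bad output when the inputs are iid and bad with probability at most $\delta$. The worst case is over the regret, the input distribution, and the choice of Radon points where they are not unique. The network *boosts at* $\delta$ if $\Delta(\delta)<\delta$. This asks only that the output be more reliable than a single input.

The quantity $\Delta$ has a Boolean description. Record the bad inputs in a vector $x\in\{0,1\}^n$, and identify each node with a subset of $\{0,1\}^n$ as follows. Input $v$ is the set $\{x:x_v=1\}$, and a gate is the set
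$$g=\{x: x\in g_i\text{ for at least two indices }i\}.$$
All these sets are increasing. Let $\mu_p$ denote the product measure in which each coordinate is $1$ with probability $p$.

**Proposition 2.** *Every Radon network has $\Delta(\delta)=\mu_\delta(\mathsf{out})$. The worst case is attained by a distribution that puts mass $\delta$ on one bad point and spreads the rest uniformly over a good ball. Under this distribution, all Radon points in the Radon machine are almost surely unique.*

The proof is in Appendix A.1. We are thus studying circuits of 2-out-of-$r$ threshold gates without constants.

## 3 Size Complexity

Let $S_r(\delta)$ be the least size of a network that boosts at $\delta$, or $\infty$ if there is none. A single gate shows that $S_r(\delta)\le r+1$ for $0<\delta\le2/r^2$. Our main theorem shows a jump just above this value.

**Theorem 3.** *There is an absolute constant $r_0$ such that, for all $r\ge r_0$, all $0<\gamma\le1$, and all $\delta\ge 2(1+\gamma)/r^2$,*
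$$S_r(\delta)>\exp\big(r^{\gamma/1600}\big).$$

We have not optimised the constant $1600$. The theorem says that a network of size $s$, with $r\le s\le\exp(r^{1/1600})$, can boost only at
$$\delta<\frac2{r^2}\left(1+1600\,\frac{\ln\ln s}{\ln r}\right).$$

Far above the threshold, a simpler argument gives a stronger bound.

**Theorem 4.** *For all $r\ge3$ and $0<\delta\le1/r$, we have $S_r(\delta)\ge\exp(r^2\delta/450)$.*

Sufficiently large networks do beat the tree.

**Theorem 5.** *For $r^{-2}\le\delta\le r^{-3/2}/8$, we have $S_r(\delta)\le\exp(O(r^2\delta^{2/3}\log r))$. Moreover, $S_r(1/(2r))\le\exp(O(r\log r))$.*

Together, the three theorems give the following picture as $r\to\infty$.

| Failure probability $\delta$ | Least size of a boosting network |
|---|---|
| at most $2/r^2$ | at most $r+1$ |
| $K/r^2$, for fixed $K>2$ | between $\exp(r^{\Omega_K(1)})$ and $\exp(O_K(r^{2/3}\log r))$ |
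| $1/(2r)$ | between $\exp(r/900)$ and $\exp(O(r\log r))$ |

The lower bounds transfer to centre points. The *Tukey depth* of a point is the least probability of a closed half-space containing it.

**Corollary 6.** *Let $d\ge2$, and let the inputs be iid uniform on $k\ge2$ points in convex position. Consider a network of size less than $S_r(1/k)$. With probability at least $1-1/e$, some execution outputs a point of Tukey depth only $1/k$. In particular, networks of size $\exp(r^{o(1)})$ on iid samples cannot guarantee depth above $(2+o(1))/r^2$ with probability $1/2$.*

Theorem 5 and Corollary 6 are proved in Appendices A.2 and A.3.

## 4 Worst-Case Evaluation of the Radon Machine

**What does the tree guarantee?** The children of a node in a tree are independent. By Proposition 2, the Radon machine of height $h$ has $\Delta(\delta)=\varphi^{\circ h}(\delta)$, the $h$-fold iterate of
$$\varphi(\delta)=1-(1-\delta)^r-r\delta(1-\delta)^{r-1}\le\tbinom r2\delta^2.$$
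As in the analysis of Clarkson et al. [3], this gives
$$\Delta(\delta)\le\tbinom r2^{-1}\Big(\tbinom r2\delta\Big)^{2^h}.\tag{1}$$

**How does this compare with the published guarantee?** Theorem 3 of [15] states the bound $(r\delta)^{2^h}$, which would make $\delta\le1/(2r)$ sufficient. That bound holds for $h=1$ but is false in general. For $r=20$ and $\delta=1/40$, the values are as follows.

| Height $h$ | 1 | 2 | 3 |
|---|---|---|---|
| $(r\delta)^{2^h}$ | $0.25$ | $0.0625$ | $\approx0.0039$ |
| $\Delta(\delta)$ | $\approx0.088$ | $\approx0.537$ | $>0.9999$ |

By the last part of Proposition 2, this counterexample does not depend on how Radon points are chosen.

**Can the guarantee be repaired?** One repair is to assume $\delta\le1/r^2$, so that (1) gives $\Delta\le2^{-2^h}$. The base learners of [15] have sample complexity polynomial in $\log(1/\delta)$, so for them this costs only a constant factor in data. This repair is unavailable when failures do not disappear with more data, for instance when a fixed fraction of the processors is faulty. One might then keep $\delta=1/(2r)$ and change the wiring. By Theorems 4 and 5, this is possible, but only at exponential cost.

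## 5 Discussion and Future Work

Our networks are fixed in advance. **Does random wiring help?** It does not. The hard distribution of Proposition 2 is the same for all networks, so a random network that boosts on average has an outcome that boosts. Wiring that depends on the points, as in the algorithm of Miller and Sheehy [17], is outside our model.

Reusing results can produce degenerate lists with several Radon points. **How much depends on the choice among them?** Our lower bounds concern guarantees that hold for every choice. The analyses in [3, 5, 11, 15] are of this kind. The worst case needs no elaborate adversary: always taking the lexicographically smallest Radon point attains it. We make no claim about selection rules designed to exploit degenerate lists.

The bounds count Radon points. **Is robust aggregation itself hard?** No. Cherapanamjeri [2] and Dutta and Pisula [7] obtain, in different senses, depth close to $1/d$ in polynomial time. A recent preprint of Hajiaghayi [10] gives exact centre points in randomised polynomial time. Our results separate Radon networks from these methods.

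For fixed $K>2$, our bounds on $\ln S_r(K/r^2)$ are different powers of $r$. **What is the right exponent?** We leave this open. We also do not know whether the exponent in Theorem 3 can be made independent of a fixed $\gamma>0$.

## 6 Conclusion and Related Work

We have shown that $2/r^2$ is, asymptotically, the largest failure probability that any Radon network of size $\exp(r^{o(1)})$ can reduce.

Iterated Radon points are due to Clarkson et al. [3], who analysed both the tree and a polynomial-size layered network. Har-Peled and Jones [11] obtained depth arbitrarily close to $1/r^2$ from $\tilde O(d^4)$ Radon points. Da Fonseca and Dutta [5] reduced the number to $\tilde O(d^3)$ at depth about $1/(4r^2)$. Corollary 6 shows that these depths are within a constant factor of what any such network can guarantee on iid samples. We are not aware of an earlier lower bound for arbitrary wiring.

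Reducing error probabilities by composing Boolean functions goes back to Moore and Shannon [18] and Valiant [20]. Boppana [1] proved lower bounds for amplification by read-once formulas. Hoory, Magen, and Pitassi [14] showed that sharing gates reduces the size of Valiant's construction.

Circuits of 2-out-of-$r$ gates also arise in secure computation [4, 13]. For constant $r$, Kozachinskiy and Podolskii [16] construct polynomial-size circuits of this kind that test whether more than $t$ of $t(r-1)+1$ bits are ones. For $t>6\ln(2r)$, such a circuit boosts at $1/(2r)$ (see Appendix A.2). Theorem 4 therefore shows that an exponential dependence on $r$ is unavoidable.

Our proofs borrow three ideas. Walking down a circuit while keeping chosen inputs rejected is the viewpoint of the games in [16]. The random samples that steer the walk are $\varepsilon$-nets in the sense of Haussler and Welzl [12]. Lemma 7 is an antipodal form of Gladkov's strong Harris–Kleitman inequality [8], and its second assertion already follows from his theorem. The new ingredient is an auxiliary random graph whose connected components cannot grow along the walk. This is what yields the sharp constant.

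## 7 Proof of Theorem 3 and Theorem 4

Both proofs construct a walk that starts at the output, always moves to a child, and never reaches an input. This is impossible in a finite acyclic graph. We first collect some properties of gates, then prove Theorem 4, and then refine its proof to obtain Theorem 3.

### 7.1 Petals and crossovers

We use two standard facts. First, let $Z$ be a sum of independent $[0,1]$-valued variables. The Chernoff bound gives
$$\Pr(Z\ge u)\le2^{-u}\qquad\text{whenever }u\ge6\,\mathbb EZ.\tag{2}$$
Second, for an increasing set $A$, $0<q<1$, and $\lambda\ge1$, we have [9, Theorem 2.38]
$$\mu_{q^\lambda}(A)\le\mu_q(A)^\lambda.\tag{3}$$
By (3), a network that boosts at $\delta$ also boosts at every $p\in(0,\delta]$.

Call a node *dictated* if it contains a unit vector. Inputs are dictated. A dictated node has $\mu_\delta$-measure at least $\delta$, so the output of a boosting network is not dictated. If a gate is not dictated, no unit vector lies in two of its children, where children are always counted by index. A boosting network has a non-dictated gate whose children are all dictated, so its size is at least $r$.

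The *petals* of a gate $g$ are the sets $C_i(g)=g_i\setminus g$. They are pairwise disjoint. A pair $(x,y)$ is *split* by $g$ if $x$ and $y$ lie in two different petals.

The *box* of $x,y\in\{0,1\}^n$ is the subcube $B=\{z:x\wedge y\le z\le x\vee y\}$. For $z\in B$, let $\bar z$ be obtained by flipping all free coordinates of $B$. A *crossover* of $x$ and $y$ is a uniform point of their box. Suppose $x,y$ are iid from a product measure $\nu$. Given their box, $x$ is uniform in it and $y=\bar x$. In particular, their crossover has law $\nu$.

Let $\alpha_g(B)$ be the fraction of $z\in B$ for which $(z,\bar z)$ is split by $g$, and let $\beta_g(B)=|B\cap g|/|B|$.

**Lemma 7.** *For every gate $g$ and box $B$, we have $\alpha_g(B)\le2\beta_g(B)$. Consequently, for every product measure $\nu$, some $r-1$ petals of $g$ have a union $U_\nu(g)$ with $\nu(U_\nu(g))\le\sqrt{2\nu(g)}$.*

*Proof.* Define $\sigma(z)=\top$ if $z\in g$, $\sigma(z)=i$ if $z\in C_i(g)$, and $\sigma(z)=\bot$ otherwise. This map is monotone for the partial order $\bot<i<\top$. Define a symmetric function $\psi$ by $\psi(\top,\bot)=1$, $\psi(i,j)=-1$ for distinct $i,j\in\{1,\dots,r\}$, and $\psi=0$ on all other pairs. We claim that
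$$\psi(u',v)+\psi(u,v')\ge\psi(u,v)+\psi(u',v')\qquad\text{for }u\le u',\ v\le v'.\tag{4}$$
By telescoping, it suffices to treat the case where $(u,u')$ and $(v,v')$ each have the form $(\bot,i)$ or $(i,\top)$. If they have the same form, the left side is $0$ and the right side is at most $0$. Otherwise the left side is at least $0$ and the right side is $0$.

Let $z$ be uniform in $B$, and let $z^{(j)}$ be $z$ with its first $j$ free coordinates flipped. Conditioning on all coordinates except the $j$th free one and applying (4) gives
$$\mathbb E\,\psi(\sigma(z),\sigma(z^{(j)}))\ge\mathbb E\,\psi(\sigma(z),\sigma(z^{(j-1)})).$$
Since $\psi$ vanishes on the diagonal,
$$0\le\mathbb E\,\psi(\sigma(z),\sigma(\bar z))\le2\beta_g(B)-\alpha_g(B).$$

For the second assertion, put $c_i=\nu(C_i(g))$ and $c=\sum_ic_i$. Averaging over the box of two independent samples from $\nu$ gives
$$2\nu(g)\ge\sum_ic_i(c-c_i)\ge(c-\max_ic_i)^2.$$
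It remains to omit a largest petal. $\square$

### 7.2 Proof of Theorem 4

Put $K=r^2\delta\le r$. If $K<64$, the claim follows from $S_r(\delta)\ge r$. Assume $K\ge64$, so that $r\ge64$ and $\delta\le1/64$. Suppose a network of size $s<e^{K/450}$ boosts at $\delta$. Let
$$\theta=r^2\delta^2/32\ge2\delta,\qquad N=\lfloor1/(6\delta)\rfloor\ge1/(7\delta).$$
Draw $N$ independent points from $\mu_\delta$, and call those outside $\mathsf{out}$ *guards*. We want two properties.

* Every node with $\mu_\delta(g)>\theta$ contains a guard. Such a node has $\mu_\delta(g\setminus\mathsf{out})\ge\theta/2$, so it violates this with probability at most $e^{-N\theta/2}\le e^{-K/448}$.
* For every gate with $\mu_\delta(g)\le\theta$, fewer than $r/4$ guards lie in $U_{\mu_\delta}(g)$. By Lemma 7, the expected number is at most $Nr\delta/4\le r/24$. By (2), such a gate violates this with probability at most $2^{-r/4}\le e^{-K/448}$.

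By the union bound, we can fix guards with both properties.

Let $g$ be a non-dictated node containing no guard, such as the output. Then $g$ is a gate and $\mu_\delta(g)\le\theta$. Suppose it had $j=\lceil r/2\rceil$ dictated children. Then it would contain every vector with two ones among certain $j$ coordinates, giving
$$\mu_\delta(g)\ge\tbinom j2\delta^2(1-\delta)^{j-2}>\frac{r^2}{16}\cdot\delta^2\cdot\frac12=\theta.$$
So fewer than $r/2$ children are dictated. A guard in $g_i$ lies in the petal $C_i(g)$, so fewer than $r/4+1$ children contain a guard. Some child is therefore non-dictated and contains no guard. The walk continues forever, a contradiction. $\square$

### 7.3 Guards and the crossover graph

The idea for Theorem 3 is as follows. Fix $p$ slightly above $2/r^2$. The walk will only enter children whose petal has $\mu_p$-measure less than $p$. It can get stuck only at a gate whose petals have total measure nearly $rp$ or more. The crossovers of split pairs then form a connected part of that gate, of measure nearly $(rp)^2/2>p$ or more. We will arrange that connected parts are never acquired gradually. This one is too large to be acquired in a single step, so the walk never reaches such a gate.

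We now make this precise. By (3), we may assume $\delta=2(1+\gamma)/r^2$. Put
$$\eta=\gamma/8,\qquad p=2(1+4\eta)/r^2,\qquad L=r^{\eta/200},$$
and note that $(1+\eta)p\le\delta$. Suppose a network of size $s\le e^L$ boosts at $\delta$, and hence at $p$. Since $s\ge r$, we have $L\ge\ln r$, and so $\eta\ln r=200\ln L\ge1$. Thus
$$1/\eta\le\ln r\le L\le r^{1/1600}.\tag{5}$$
From now on $r$ is sufficiently large. All implied constants are absolute, and all estimates are uniform in $\gamma$. Set
$$\theta=L^8/r^2,\qquad\tau=r^{-4/5},\qquad\kappa=r^{-1/20},$$
$$N=\lceil L^2/\theta\rceil,\qquad M=\lceil rL^4\rceil,\qquad\ell=\lceil L^2/\tau\rceil,\qquad m=\lceil L^2/\kappa\rceil.$$
A node is *light* if $\mu_\delta(g)\le\theta$. A light node also has $\mu_p(g)\le\theta$.

We draw the following random objects.

* $N$ independent *global guards* from $\mu_\delta$.
* Independent labels $x^1,\dots,x^M$ from $\mu_p$ for the *vertices* $1,\dots,M$. Given $x^a$, let $\nu_a$ be the law of a crossover of $x^a$ with a fresh sample from $\mu_p$. This is a product measure.
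* For each vertex $a$, a list of $\ell$ *local guards* from $\nu_a$.
* For each pair of distinct vertices $a,b$, a list of $m$ parallel *edges*, each labelled by a crossover of $x^a$ and $x^b$.

Given the vertex labels, all guards and edge labels are independent. Each local guard and each edge label has marginal law $\mu_p$. For a node $g$, let $H_g$ be the multigraph consisting of the edges with label in $g$ and their endpoints. It has no isolated vertices.

**Lemma 8.** *With probability $1-o(1)$, the following hold.*

1. *The output contains no guard.*
2. *Every node $g$ containing no guard is light and has $\nu_a(g)\le\tau$ for all $a$.*
3. *For every gate $g$ containing no guard, at most $\eta r/4$ petals contain a guard or the label of an edge incident with a vertex of $H_g$.*

*Proof.* The expected number of guards in $\mathsf{out}$ is at most
$$N\delta+M\ell p=O(L^{-6}+L^6r^{-1/5})=o(1).$$
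This proves the first claim.

A node that is not light misses all global guards with probability at most $e^{-N\theta}\le e^{-L^2}$. Given $x^a$, a node with $\nu_a(g)>\tau$ misses all local guards of $a$ with probability at most $e^{-\ell\tau}\le e^{-L^2}$. There are $s(M+1)=e^{O(L)}$ such events, which proves the second claim.

For the third claim we establish five bounds. Each fails with probability at most $2^{-L^2}$ for any one gate or gate–vertex pair. First let $g$ be a light gate.

(a) The number of global guards in $U_{\mu_\delta}(g)$ is $O(N\sqrt\theta)=O(r/L^2)$. This follows from Lemma 7 and (2).

(b) The number of local guards in $U_{\mu_p}(g)$ is $O(\ell M\sqrt\theta)=O(L^{10}r^{4/5})$. Indeed, consider for each vertex the fraction of its local guards lying in this set. These $M$ fractions are independent and each has mean at most $\sqrt{2\theta}$, so (2) applies.

(c) Every matching in $H_g$ has $O(mL^{16})$ edges. Vertex-disjoint edges have independent labels, so a matching of size $u$ exists with probability at most $(M^2m\theta)^u/u!$. This is at most $2^{-u}$ for $u=\lceil6M^2m\theta\rceil$.

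Next fix a vertex $a$, condition on $x^a$, and let $g$ be a gate with $\nu_a(g)\le\tau$. The edges at $a$ form $M-1$ independent groups of $m$, and each label has law $\nu_a$. Apply (2) to the fractions of the groups that lie in $g$, and then to the fractions that lie in $U_{\nu_a}(g)$. This gives the last two bounds.

(d) The degree of $a$ in $H_g$ is $O(mM\tau)=O(mL^4r^{1/5})$.

(e) The number of edges at $a$ with label in $U_{\nu_a}(g)$ is $O(mM\sqrt\tau)=O(mL^4r^{3/5})$.

By the union bound and the second claim, with probability $1-o(1)$ all five bounds hold for every gate containing no guard and every vertex. Fix such a gate $g$. The endpoints of a maximal matching meet every edge of $H_g$, so (c) and (d) show that $H_g$ has $O(m^2L^{20}r^{1/5})$ vertices. Each point lies in at most one petal, and each set $U_\nu(g)$ omits only one petal. By (a), (b), and (e), the number of petals in the third claim is therefore
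$$O\big(r/L^2+L^{10}r^{4/5}+m^3L^{24}r^{4/5}\big)=O\big(r/L^2+L^{30}r^{19/20}\big).$$
By (5), this is $O(r/L^2)$ and hence at most $\eta r/4$. $\square$

### 7.4 Saturated gates have a large component

Call a set *small* if it is $\mathsf{out}$, or if it is a petal of some gate and has $\mu_p$-measure less than $p$. There are at most $sr+1$ small sets, and each has $\mu_p$-measure less than $p$. A connected component of $H_g$ is *small* if all its edge labels lie in a single small set.

For a gate $g$, let $C(g)$ be the union of those petals $C_i(g)$ for which the child $g_i$ is light. Call $g$ *saturated* if it is light and $\mu_p(C(g))\ge(1-\eta)rp$. Small sets and saturated gates do not depend on the random choices.

**Lemma 9.** *With probability $1-o(1)$, for every saturated gate $g$, the graph $H_g$ has a component that is not small.*

*Proof.* Fix a saturated gate $g$. Write $\alpha=\alpha_g$, $\beta=\beta_g$, and $c=\mu_p(C(g))$. Since $\eta\le1/8$,
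$$c\ge2/r,\qquad c^2\ge2(1-2\eta)(1+4\eta)p\ge2(1+\eta)p.\tag{6}$$
Below, $\mathbb E_B$ denotes expectation over the box of two independent samples from $\mu_p$.

*Step 1: boxes that barely meet $g$ are negligible.* Choose a point of $B$ by setting each free coordinate to $1$ independently with probability $q=2^{\eta-1}\le(1+\eta)/2$. Given $B$, this point lies in $g$ with probability at least $\beta(B)^{1-\eta}$, by (3) with $\lambda=1/(1-\eta)$. Its unconditional law is $\mu_{p'}$, where
$$p'=p^2+2p(1-p)q\le(1+\eta)p\le\delta.$$
Since $g$ is light, $\mathbb E_B\,\beta^{1-\eta}\le\theta$. Lemma 7 and $\kappa^\eta=L^{-10}$ now give
$$\mathbb E_B[\alpha\,\mathbf 1_{\beta<\kappa}]\le2\,\mathbb E_B[\beta\,\mathbf 1_{\beta<\kappa}]\le2\kappa^\eta\theta=\frac2{L^2r^2}.\tag{7}$$

*Step 2: a single pair of vertices.* Fix an even integer $k\in[L^4/2,L^4]$. The expected number of vertices with label in $C(g)$ is $Mc\ge2L^4$. Except with probability $e^{-\Omega(L^4)}$, there are at least $k$ of them. Condition on which vertices these are, and keep the first $k$. Their labels are iid from $\mu_p(\,\cdot\mid C(g))$. The labels of any two of them thus have a joint law bounded above by $c^{-2}\mu_p\otimes\mu_p$.

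Call a pair of kept vertices *joined* if their labels are split by $g$ and one of the $m$ edges between them has its label in $g$. The first such label is the *witness* of the pair.

A pair can fail to be joined in three ways.

* Its labels lie in the same petal. Each petal in $C(g)$ has $\mu_p$-measure at most $\theta$, so this has probability at most $\theta/c$.
* Its labels are split and their box has $\beta<\kappa$. By (7), this has probability at most $2/(L^2r^2c^2)$.
* Their box has $\beta\ge\kappa$, but all $m$ crossovers miss $g$. This has probability at most $e^{-m\kappa}\le e^{-L^2}$.

By (5) and (6),
$$\Pr(\text{not joined})=O(L^{-2})\le\eta/32.\tag{8}$$

Given the two vertex labels and that the pair is joined, the witness is uniform in $B\cap g$. For a small set $A$, Lemma 7 and (6) therefore give
$$\Pr(\text{joined, with witness in }A)\le\frac1{c^2}\,\mathbb E_B\!\left[\alpha(B)\frac{|B\cap g\cap A|}{|B\cap g|}\right]\le\frac{2\mu_p(A)}{c^2}\le\frac1{1+\eta}\le1-\frac\eta2.\tag{9}$$
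Boxes disjoint from $g$ have $\alpha(B)=0$ and contribute nothing.

*Step 3: all pairs.* Partition the $\binom k2$ pairs into $k-1$ perfect matchings. Within a matching, the outcomes for the $k/2$ pairs are independent. Apply Hoeffding's inequality to (8) and (9), for each matching and each small set. Each application, with deviation $\eta/32$, fails with probability $e^{-\Omega(\eta^2k)}\le e^{-\Omega(L^2)}$. Over all saturated gates there are $e^{O(L)}$ applications. Hence, with probability $1-o(1)$, every saturated gate satisfies the following.

(i) At most a fraction $\eta/16$ of the pairs are not joined.

(ii) For each small set $A$, at most a fraction $1-\eta/4$ of the pairs are joined with witness in $A$.

By (i), some vertex is joined to all but at most $\eta k/16$ of the other kept vertices. Its component in $H_g$ contains both vertices of at least a fraction $1-\eta/8$ of the pairs. So at least a fraction $1-3\eta/16$ of all pairs are joined inside this component. This exceeds $1-\eta/4$, so by (ii) their witnesses do not all lie in one small set. $\square$

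### 7.5 Proof of Theorem 3

Fix an outcome for which the conclusions of Lemmas 8 and 9 hold. Call a node $g$ *safe* if it is not dictated, it contains no guard, and every component of $H_g$ is small. The output is safe, because $\mathsf{out}$ is itself a small set. No input is safe. It suffices to show that every safe gate $g$ has a safe child.

By Lemma 8, $g$ is light. By Lemma 9, it is not saturated, so $\mu_p(C(g))<(1-\eta)rp$. Let $J$ be the set of indices $i$ for which $g_i$ is light and, in addition, $g_i$ is dictated or $\mu_p(C_i(g))\ge p$.

Suppose $j$ of the indices in $J$ belong to dictated children. These children contain $j$ distinct unit vectors, so their union has $\mu_p$-measure at least $1-(1-p)^j\ge jp-(rp)^2$. Removing $g$ from this union costs at most $\theta$. Adding the petals of the other indices in $J$ gives
$$|J|\,p-(rp)^2-\theta\le\mu_p(C(g))<(1-\eta)rp.$$
By (5), it follows that
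$$|J|\le(1-\eta)r+O(L^8)\le(1-\eta/2)r.$$

By the third part of Lemma 8, there is an index $i\notin J$ whose petal contains no guard and no label of an edge incident with a vertex of $H_g$. Since $g_i\subseteq g\cup C_i(g)$, the child $g_i$ contains no guard, and is therefore light. As $i\notin J$, the child is not dictated and $C_i(g)$ is small.

It remains to check the components of $H_{g_i}$. Each of its edges is either *old*, with label in $g$, or *new*, with label in $C_i(g)$. Both endpoints of an old edge are vertices of $H_g$. By the choice of $i$, neither endpoint of a new edge is. So no component contains edges of both kinds. A component of old edges lies within a component of $H_g$ and is small. A component of new edges has all its labels in $C_i(g)$ and is small as well.

Thus $g_i$ is safe. The walk from the output continues forever, a contradiction. Every boosting network therefore has size greater than $e^L=\exp(r^{\gamma/1600})$. $\square$

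## A Remaining Proofs

### A.1 Proof of Proposition 2

If at most one child of a gate is bad, one of any two disjoint sublists consists of good points. By convexity, every Radon point is then good. By induction, a node $g$ can be bad only if the vector $x$ of bad inputs lies in $g$. Since $\mathsf{out}$ is increasing, $\Delta(\delta)\le\mu_\delta(\mathsf{out})$.

For the converse, let the good set be a closed ball whose points have positive first coordinate. Put mass $\delta$ at the origin and spread the rest uniformly over the ball. Whenever two children equal $0$, the origin is a Radon point, and we select it. By induction, a node $g$ carries $0$ if $x\in g$, and a point of the ball otherwise. Hence $\Delta(\delta)=\mu_\delta(\mathsf{out})$. In each such selection, $0$ is also the lexicographically smallest Radon point.

For the tree, we show by induction that each Radon point is almost surely unique, and that its law consists of an atom at $0$ and an absolutely continuous part. The children of a gate are independent. Condition on which of them equal $0$. Almost surely, the others are distinct and the distinct values are in general position.

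If at least two children equal $0$, there are at most $d+1$ distinct values, and they are affinely independent. The hulls of two disjoint sublists can then meet only in $0$.

Otherwise there are $d+2$ points in general position. Their affine dependence is unique up to scaling. The Radon point is therefore a function $\mathfrak r(X)$ of the list $X$ of non-zero children, and it lies in the ball. Let $Z\subseteq\mathbb R^d\setminus\{0\}$ be a null set, and let $W=\{X:\mathfrak r(X)\in Z\}$. For invertible matrices $T$ we have $\mathfrak r(TX)=T\mathfrak r(X)$. Thus, for each fixed $X$, only a null set of matrices $T$ satisfies $TX\in W$. By Fubini's theorem, $T^{-1}W$ is null for some invertible $T$, and hence so is $W$. This proves absolute continuity. $\square$

### A.2 Proof of Theorem 5

The construction applies the induction from Radon's proof of Helly's theorem [19] to blocks of inputs. Hirt and Maurer [13] use the same induction for player emulation. Say that a node $g$ *tolerates $t$ faults in* a set $W$ of inputs if every $x\in g$ has more than $t$ ones in $W$.

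**Lemma 10.** *Let $t,b\ge1$, and let $W$ be partitioned into $r+b-1$ blocks. Suppose that, for each set $I$ of $b$ blocks, a node $g_I$ tolerates $t-1$ faults in their union. Adding one gate $g_I$ for each set $I$ of fewer than $b$ blocks yields a node $g_\emptyset$ that tolerates $t$ faults in $W$.*

*Proof.* For $|I|<b$, choose $r$ blocks $j\notin I$ and let the children of $g_I$ be the nodes $g_{I\cup\{j\}}$. Let $x$ have at most $t$ ones in $W$. We claim that if $x\in g_I$, then $x$ has exactly $t$ ones in $W$, all in the blocks of $I$. For $|I|=b$, this follows from the hypothesis. For $|I|<b$, it follows by downward induction, because $x$ lies in two children whose index sets intersect in $I$. As $t\ge1$, we conclude that $x\notin g_\emptyset$. $\square$

For the first bound of Theorem 5, take $b=\lceil4r^2\delta^{2/3}\rceil\le r$ and blocks of size $\lceil r/b\rceil$. The number of inputs is $n\le4r^2/b\le\delta^{-2/3}$. Any $b$ blocks contain $r$ distinct inputs, and a gate on these tolerates one fault. Lemma 10 gives a network of size at most $n+(2r)^b$ that tolerates two faults. It satisfies
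$$\Delta(\delta)\le\tbinom n3\delta^3\le\delta/6.$$

For the second bound, take $t=\lfloor6\ln(2r)\rfloor+1$ and $n=t(r-1)+1$. For $j=0,\dots,t$ and each set $W$ of $j(r-1)+1$ inputs, we build a node that tolerates $j$ faults in $W$. For $j=0$, this is an input. For $j\ge1$, apply Lemma 10 with blocks of size one. All nodes are indexed by pairs $I\subseteq W$ of sets of inputs, so the size is at most $3^n=\exp(O(r\log r))$. At $\delta=1/(2r)$, the expected number of bad inputs is at most $t/2$. The Chernoff bound gives $\Delta(\delta)\le e^{-t/6}<\delta$, and this estimate holds for every integer $t>6\ln(2r)$. $\square$

### A.3 Proof of Corollary 6

For $j=1,\dots,k$, let $y^j\in\{0,1\}^n$ indicate the inputs equal to the $j$th point. Each $y^j$ has law $\mu_{1/k}$. The network does not boost at $1/k$, so $\Pr(y^j\in\mathsf{out})\ge1/k$.

The indicators of independent balls falling into bins are negatively associated. In particular, decreasing events that depend on disjoint sets of these indicators hold simultaneously with probability at most the product of their probabilities [6]. Therefore
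$$\Pr(y^j\notin\mathsf{out}\text{ for all }j)\le(1-1/k)^k\le1/e.$$
If $y^j\in\mathsf{out}$, select the $j$th point at every gate where it occurs twice. This execution outputs that point. It is a vertex of the convex hull, so its depth is $1/k$.

The last assertion follows from Theorem 3 with $k=\lfloor r^2/(2+2\gamma)\rfloor$ and $\gamma\to0$ sufficiently slowly. $\square$
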